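# Optimal Center Estimation for Learning-Augmented k-Median Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning-augmented clustering, a predictor labels the input points, and up to an $\alpha$-fraction of each cluster is labeled wrongly. Known algorithms estimate the center of each true cluster from its corrupted copy. The best approximation ratio of such an estimate has been unknown. We show that it is exactly $1/(1-2\alpha)$ for the Euclidean $k$-median cost, for every $\alpha<1/2$ and in every dimension. This halves the excess cost of the geometric median, and it improves the ratio $1+6\alpha+O(\alpha^2)$ of recent learning-augmented algorithms. We reach the optimal ratio, up to a factor $1+\eta$ and in near-linear time, with a Huber estimator whose clipping radius solves an explicit balance equation. The result extends to predictors whose precision and recall differ. The same ratio is optimal for $k$-means.

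## 1 Introduction

Euclidean $k$-median and $k$-means are hard to approximate in the worst case. In applications, however, rough labels are often available, for example from a classifier trained on earlier data. Ergun et al. [6] formalized this as learning-augmented clustering. The algorithm receives a predicted partition in which every cluster agrees with a true cluster up to an $\alpha$-fraction of its points. The errors may be adversarial.

A predicted cluster is corrupted in two ways. It contains foreign points, which may lie arbitrarily far away, and it misses some of its own points. The center computed from it should nevertheless have a small cost on the true cluster. Several papers [6, 15, 10, 4] have improved the approximation ratio of this step, without a matching lower bound.

This paper determines the optimal ratio. Earlier algorithms try to select a clean part of the predicted cluster and return its center. We instead look for one point that is good for all possible true clusters at once. For the $k$-median cost, the difficulty is that the cost does not split over coordinates, and the medians of the possible true clusters can surround the output in many directions. We show that the worst case is still attained on a line.

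### 1.1 Our contributions

1. We show that no rule can guarantee a ratio below $1/(1-2\alpha)$ on the true cluster. The geometric median and all rules that return an input point have at least twice the optimal excess cost (Section 4.1).

2. We present the *balanced clipping* algorithm. For every $\alpha<1/2$ and $\eta\in(0,1]$, it has ratio $(1+\eta)/(1-2\alpha)$ for the sum of distances in $\mathbb R^d$. For fixed $\alpha$ and $\eta$, it runs in time $\tilde O(nd)$ on $n$ points. More generally, if the precision is $1-a>1/2$ and the recall is $1-b\ge 1/2$, the optimal ratio is
$$\frac{1-a}{(1-2a)(1-b)}.$$
This is our main result (Theorem 4.3).

3. We show by a short argument that the coordinate-wise trimmed mean attains the same optimal ratio for squared distances (Theorem 4.7).

4. We obtain the clustering guarantees in the table below. They are optimal among all algorithms when each true cluster is charged to its own center. For the nearest-center cost, we prove lower bounds against algorithms that treat each cluster separately. These are tight for $k$-means, and tight to first order in $\alpha$ for $k$-median (Section 5).

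| Cost | Source | Ratio, up to an arbitrarily small loss | $\alpha=0.1$ |
|---|---|---|---|
| $k$-median | [15] | $1+\frac{7\alpha+10\alpha^2-10\alpha^3}{(1-\alpha)(1-2\alpha)}$ | 2.10 |
| $k$-median | [10, 4] | $1+\frac{6\alpha-4\alpha^2}{(1-\alpha)(1-2\alpha)}$ | 1.78 |
| $k$-median | geometric median [2] | $1+\frac{4\alpha}{1-2\alpha}$ | 1.50 |
| $k$-means | [15] | $1+\frac{5\alpha-2\alpha^2}{(1-\alpha)(1-2\alpha)}$ | 1.67 |
| both | this paper | $1+\frac{2\alpha}{1-2\alpha}$ | 1.25 |

### 1.2 Organization

Section 2 recalls the clustering problem and some standard tools. Section 3 defines the approximation ratio for one cluster and the balance equation. Section 4 proves the lower bound and the matching upper bounds, and Section 5 applies them to clustering. We discuss related work in Section 6 and conclude in Section 7.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $x_+=\max\{x,0\}$. All measures have finite support, and $[x]$ is the unit mass at $x$. Running times count operations on real numbers.

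### 2.1 Learning-augmented clustering

The input is a set of $n$ points in $\mathbb R^d$, which may coincide, and a predicted partition $X_1,\dots,X_k$. The prediction has *error rate* $\alpha$ with respect to a reference partition $X_1^*,\dots,X_k^*$ if
$$|X_i\cap X_i^*|\ge(1-\alpha)\max\{|X_i|,|X_i^*|\}\qquad\text{for all } i.$$
This is the definition of [15].

Let $z=1$ for $k$-median and $z=2$ for $k$-means. Centers $c_1,\dots,c_k$ have *labeled cost* $\sum_i\sum_{x\in X_i^*}\|x-c_i\|^z$ and *nearest-center cost* $\sum_x\min_i\|x-c_i\|^z$. The nearest-center cost never exceeds the labeled cost. The *reference cost* is the minimum labeled cost over all choices of centers. If the reference partition is an optimal clustering, the reference cost is the usual optimum.

### 2.2 Center rules

For a probability measure $P$ on $\mathbb R^d$, let
$$\mathrm{cost}_z(P,c)=\int\|x-c\|^z\,dP(x),\qquad \mathrm{opt}_z(P)=\min_c\mathrm{cost}_z(P,c).$$
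A minimizer for $z=1$ is a **geometric median**. The minimizer for $z=2$ is the **mean** $\mu_P$, and we write $\sigma_P^2=\mathrm{opt}_2(P)$.

The **Huber estimator** [11] interpolates between the two. For a radius $s>0$, let $H_s(r)=r^2/2$ for $r\le s$ and $H_s(r)=sr-s^2/2$ for $r>s$. The estimator minimizes $F_s(c)=\int H_s(\|x-c\|)\,dP(x)$.

Let $\mathrm{clip}_s$ be the projection onto the ball of radius $s$ around the origin. The function $F_s$ is convex, and its gradient is 1-Lipschitz. The negative gradient is
$$v(c,s)=\int \mathrm{clip}_s(x-c)\,dP(x).$$

### 2.3 Trimmed integrals

Fix $a\in[0,1/2)$. For a function $G\ge0$, its *trimmed integral* discards the mass $a$ on which $G$ is largest:
$$\mathrm{Trim}_P(G)=\min\Big\{\int G\,d\nu:\ 0\le\nu\le P,\ \nu\text{ has mass }1-a\Big\}.$$
Sorting the values of $G$ gives the dual formula
$$\mathrm{Trim}_P(G)=\max_{T\ge0}\Big(\int\min\{G,T\}\,dP-aT\Big),\tag{1}$$
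where the maximum is attained at a $(1-a)$-quantile of $G$.

## 3 Model

### 3.1 Approximation of a corrupted cluster

We represent a predicted cluster by a probability measure $P$ and the true cluster by a probability measure $Q$. Fix $a\in[0,1/2)$ and $b\in[0,1)$.

**Definition 3.1 (Compatible cluster).** $Q$ is *compatible* with $P$ if there is a probability measure $R$ with $(1-a)R\le P$ and $(1-b)R\le Q$.

Suppose that $|X\cap X^*|\ge(1-a)|X|$ and $|X\cap X^*|\ge(1-b)|X^*|$. Then the uniform measure on $X^*$ is compatible with the uniform measure on $X$, with $R$ uniform on $X\cap X^*$. For $a=b=\alpha$, compatibility means that the total variation distance is at most $\alpha$.

**Definition 3.2 (Approximation).** A point $c$ is a *$C$-approximation* for $P$ if $\mathrm{cost}_z(Q,c)\le C\cdot\mathrm{opt}_z(Q)$ for every $Q$ compatible with $P$.

We use the abbreviations
$$\beta=1-2a,\qquad\gamma=\frac{1-b}{1-a},\qquad\delta=\beta\gamma,\qquad\tau=1-\delta.$$
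Note that $0<\delta\le1$ and $\gamma\le2$. The optimal ratio will be $1/\delta$. For $a=b=\alpha$, we have $\delta=1-2\alpha$ and $\tau=2\alpha$.

If $Q$ is compatible with $P$ and $G\ge0$, then
$$\int G\,dQ\ \ge\ (1-b)\int G\,dR\ \ge\ \gamma\,\mathrm{Trim}_P(G).\tag{2}$$

### 3.2 Balanced clipping

For a point $c$, let $N_c(r)=P\{x:\|x-c\|>r\}$. Define
$$K(N)=\tau\,\big(\min\{1-N,\ N-a\}\big)_+$$
and
$$\Delta(c,s)=\int_0^s\big(1-N_c(r)\big)\,dr-\int_0^\infty K\big(N_c(r)\big)\,dr.$$
The first term equals $\int(s-\|x-c\|)_+\,dP$, the average depth of the points inside the clipping ball. The second term measures how much the distances to $c$ vary once the farthest mass $a$ is discarded. We look for a Huber estimator at which the two terms agree.

**Definition 3.3 (Balanced pair).** Let $\varepsilon\ge0$ and $B>0$. A pair $(c,s)$ with $s>0$ is *$(\varepsilon,B)$-balanced* if
$$\|v(c,s)\|\le\varepsilon\min\{s,B\}\qquad\text{and}\qquad|\Delta(c,s)|\le\varepsilon B.$$

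## 4 Theoretical analysis

### 4.1 Lower bound, geometric median and medoid approaches

The hard instances lie on a line, which we identify with a coordinate axis of $\mathbb R^d$.

**Theorem 4.1.** *For $z\in\{1,2\}$ and every $d\ge1$, there is a measure $P$ that has no $C$-approximation with $C<1/\delta$. The same bound holds for the expected cost of randomized rules.*

*Proof.* We may assume $\delta<1$.

For $z=1$, let $P=\frac12[-1]+\frac12[1]$. Remove mass $a$ at $-1$ and normalize to obtain $R$. Then
$$Q_+=(1-b)R+b[1]=\tfrac\delta2[-1]+\big(1-\tfrac\delta2\big)[1]$$
is compatible with $P$, and so is its mirror image $Q_-$. Both have optimum $\delta$. Their average is $P$, so the average of their costs at any point is at least $1$.

For $z=2$, let $P=a[-1]+\beta[0]+a[1]$. The same construction gives $Q_\pm=\delta[0]+\tau[\pm1]$, both with optimum $\delta\tau$. The average of their costs at $c$ is $\|c\|^2+\tau\ge\tau$. ∎

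The standard robust centers do not reach this bound.

**Lemma 4.2.** *For $z=1$, the geometric median has worst-case ratio at least $2/\delta-1$. The same holds for every deterministic rule that returns an input point.*

*Proof.* In the first instance above, $\mathrm{cost}_1(Q_+,-1)=\mathrm{cost}_1(Q_-,1)=2-\delta$. This proves the second claim. If we move an arbitrarily small mass of $P$ from $1$ to $-1$, then $-1$ becomes the unique geometric median, and the costs change arbitrarily little. ∎

### 4.2 Balanced clipping approach

In this section, $z=1$ and $b\le1/2$. Let $S(y)=\mathrm{Trim}_P(\|\cdot-y\|)$ be the trimmed cost of a point $y$.

> **Algorithm 1: Balanced clipping**
>
> Input: a measure $P$ on $n$ points, the rates $a,b$, an accuracy $\eta\in(0,1]$, and a failure probability $\xi\in(0,1)$.
>
> 1. Set $\varepsilon=\eta\delta/20$ and $J=2\lceil4/(\beta\varepsilon)^2\rceil$.
> 2. Draw $\lceil4\ln(1/\xi)\rceil$ points from $P$. Let $y_0$ be the one that minimizes $S$, and set $B=S(y_0)$. If $B=0$, return $y_0$.
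> 3. For a radius $s$, let $c(s)$ be the result of $J$ steps of $c\leftarrow c+v(c,s)$, started at $y_0$.
> 4. Set $s_0=\varepsilon B$ and $s_1=4B/\beta$.
> 5. While $s_1-s_0>\varepsilon B/(2J+1)$, let $s=(s_0+s_1)/2$. Set $s_1=s$ if $\Delta(c(s),s)\ge0$, and $s_0=s$ otherwise.
> 6. Return $c(s_0)$.

**Theorem 4.3.** *Let $a<1/2$ and $b\le1/2$. With probability at least $1-\xi$, Algorithm 1 returns a $(1+\eta)/\delta$-approximation for $P$. It runs in time $\tilde O(nd\,\beta^{-4}\eta^{-2})$, where $\tilde O$ hides logarithms of $n$, $1/\beta$, $1/\eta$ and $1/\xi$. Moreover, every $P$ has a $1/\delta$-approximation.*

We prove three lemmas. The first reduces the comparison of two centers to a problem on the line. The second solves this problem for a balanced pair. The third shows that the algorithm finds such a pair.

**Folding.** Fix a center $c$ and a competitor $y$. Translate so that $c=0$, and write $y=tu$ with $t\ge0$ and $\|u\|=1$. Draw $x$ from $P$, and let
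$$Z=\pm\|x\|\quad\text{with probabilities}\quad\frac12\Big(1\pm\frac{\langle u,x\rangle}{\|x\|}\Big),$$
with $Z=0$ if $x=0$. Unlike the projection onto $u$, this operation preserves the distance to $c$.

For $r\ge0$, let
$$p(r)=\Pr(Z>r),\qquad q(r)=\Pr(Z<-r),\qquad N(r)=p(r)+q(r)=N_c(r).$$
The functions $p$ and $q$ are nonincreasing, and
$$\int_0^s(p-q)\,dr=\mathbb E\big[\mathrm{sign}(Z)\min\{|Z|,s\}\big]=\langle u,v(c,s)\rangle.\tag{3}$$
Finally, define
$$I=(1+\delta)(1-a-p)-\beta+\tau(q-a)_+\tag{4}$$
and
$$W=\int_0^tI\,dr+\tau\int_t^\infty(N-a)_+\,dr.$$
Since $(q-a)_+=q-a+(a-q)_+$, we can also write
$$I=\delta(1-N)-(p-q)+\tau(a-q)_+.\tag{5}$$

**Lemma 4.4.** *Every $Q$ compatible with $P$ satisfies $\mathrm{cost}_1(Q,y)-\delta\,\mathrm{cost}_1(Q,c)\ge\gamma W$.*

*Proof.* Let $G(x)=\|x-y\|-\delta\|x\|+\delta t$. The triangle inequality gives $G\ge0$. By (2) and $\delta=\gamma\beta$,
$$\mathrm{cost}_1(Q,y)-\delta\,\mathrm{cost}_1(Q,c)=\int G\,dQ-\delta t\ \ge\ \gamma\big(\mathrm{Trim}_P(G)-\beta t\big).$$
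It remains to show that $\mathrm{Trim}_P(G)\ge W+\beta t$.

**Reduction to the line.** Let $P'$ be the law of $Zu$. If $\|x\|=r>0$ and $\omega=\langle u,x\rangle/r$, then
$$G(x)=\sqrt{r^2+t^2-2rt\omega}-\delta r+\delta t.$$
For fixed $r$, this is concave in $\omega\in[-1,1]$, and so is $\min\{G(x),T\}$ for every $T$. A concave function lies above its chord, so
$$\min\{G(x),T\}\ge\frac{1+\omega}2\min\{G(ru),T\}+\frac{1-\omega}2\min\{G(-ru),T\}.$$
Integrating over $P$ and applying (1) gives $\mathrm{Trim}_P(G)\ge\mathrm{Trim}_{P'}(G)$.

**The bound on the line.** For real $\zeta$,
$$G(\zeta u)=\int_0^t\Big((1+\delta)\mathbf 1\{\zeta\le r\}+\tau\mathbf 1\{\zeta<-r\}\Big)dr+\tau\int_t^\infty\mathbf 1\{|\zeta|>r\}\,dr.$$
Indeed, both sides equal $(1+\delta)t+\tau|\zeta|$ for $\zeta<0$, they equal $(1+\delta)(t-\zeta)$ for $0\le\zeta\le t$, and they equal $\tau(\zeta-t)$ for $\zeta>t$.

A measure $\nu\le P'$ of mass $1-a$ satisfies $\nu(A)\ge(P'(A)-a)_+$ for every set $A$. Hence
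$$\int G\,d\nu\ge\int_0^t\Big((1+\delta)(1-p-a)+\tau(q-a)_+\Big)dr+\tau\int_t^\infty(N-a)_+\,dr=W+\beta t.$$
Minimizing over $\nu$ completes the proof. ∎

The functions $p$ and $q$ depend on the direction of the competitor, but their sum does not. This is why one radius $s$ can serve all directions.

**Lemma 4.5.** *If $(c,s)$ is $(\varepsilon,B)$-balanced, then $W\ge-2\varepsilon B-\varepsilon t$ for every competitor $y$.*

*Proof.* We write $K$ for $K(N(r))$ and omit $dr$. By (3) and Definition 3.3,
$$\int_0^s(p-q)\le\varepsilon\min\{s,B\},\qquad\Big|\int_0^s(1-N)-\int_0^\infty K\Big|\le\varepsilon B.\tag{6}$$

**Competitors inside the clipping ball.** Let $t\le s$. By (5), $I\ge q-p$. If $q(t)>1/2$, then $q>p$ on $[0,t]$, and so $W\ge0$.

Otherwise, $q-p=2q-N\le1-N$ on $[t,s]$. We use (6), then $K\le1-N$ on $[0,t]$ and $K\le\tau(N-a)_+$ on $[t,\infty)$:
$$\int_0^t(p-q)\le\varepsilon B+\int_t^s(1-N)\le2\varepsilon B+\int_0^\infty K-\int_0^t(1-N)\le2\varepsilon B+\tau\int_t^\infty(N-a)_+.$$
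Thus $W\ge-2\varepsilon B$.

**Competitors outside the clipping ball.** Let $t>s$. On $[0,s]$, we have $p-q\ge2p(s)-1$, so (6) gives $p(s)\le(1+\varepsilon)/2$. Set
$$h=\big(\tfrac12-p(s)\big)_+,\qquad p_0=\tfrac12-h.$$
Then $p\ge p_0$ on $[0,s]$ and $p\le p_0+\varepsilon/2$ on $[s,\infty)$. Define
$$w=1-\tau\beta=\delta+2a\tau\in(0,1],\qquad\lambda=\min\{1,4h/w\},\qquad\theta=1-\tau\lambda\in[0,1].$$
We prove below two inequalities for real numbers $p,q\ge0$ with $N=p+q\le1$:
$$I+\theta K\ge\theta(1-N)-(p-q)\qquad\text{if }p\ge p_0,\tag{7}$$
$$I+\theta K\ge0\qquad\text{if }p\le p_0.\tag{8}$$

As a function of $p$, the expression $I+\theta K$ is Lipschitz with constant $(1+\delta)+\tau=2$. Hence (8) gives $I+\theta K\ge-\varepsilon$ on $[s,t]$. Together with (7) on $[0,s]$ and with (6), this yields the claim:
$$W\ge\int_0^tI\ge\theta\Big(\int_0^s(1-N)-\int_0^\infty K\Big)-\int_0^s(p-q)-\varepsilon t\ge-2\varepsilon B-\varepsilon t.$$

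**Proof of (7).** By (5) and $\theta-\delta=\tau(1-\lambda)$, the left side minus the right side equals $\tau$ times
$$(a-q)_++\theta\big(\min\{1-N,N-a\}\big)_+-(1-\lambda)(1-N).\tag{9}$$
This is nonnegative if $\lambda=1$. It is also nonnegative if the minimum equals $1-N$, because $\theta\ge1-\lambda$.

In the remaining case, $h=w\lambda/4$ and the minimum equals $N-a$. Since $N\ge p_0+q$, expression (9) is at least
$$E(q)=(a-q)_++\theta(p_0+q-a)-(1-\lambda)(1-p_0-q).$$
The function $E$ is affine on $[0,a]$ and nondecreasing on $[a,\infty)$, so it suffices to check $q=0$ and $q=a$. Using $2h=\lambda w/2=\delta\lambda/2+a\tau\lambda$, we get
$$E(0)=-2h+\frac{\lambda w}2+\lambda(1+\tau)h=\lambda(1+\tau)h\ge0,$$
$$E(a)=\delta\lambda\big(\tfrac12-h\big)+(1-\lambda)(a-2h)=\delta\lambda\big(\tfrac\lambda2-h\big)+(1-\lambda)a\theta\ge0.$$
The last step uses $h\le\lambda/4$.

**Proof of (8).** We first show that $\tau(q-a)_++\theta K\ge\theta\tau(p-a)$. If the minimum in $K$ equals $N-a$, this follows from $N\ge p$. If it equals $1-N$, then $p\le1/2$ gives
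$$(q-a)_++\theta(1-N)\ge\theta(1-p-a)\ge\theta(p-a).$$
By (4), we therefore have
$$I+\theta K\ge(1+\delta)(1-a-p)-\beta+\theta\tau(p-a).$$
The right side decreases in $p$. At $p=p_0$, it equals $2\delta h-\tau^2\lambda(\beta/2-h)$. Since $\lambda\le4h/w$, this is at least
$$2h\Big(\delta-\frac{\tau^2\beta}w\Big)=\frac{2h}w(\delta-\tau\beta)=\frac{2h}w\,\beta(1-2b)\ge0.$$
The last step uses $b\le1/2$. ∎

**Lemma 4.6.** *If $B>0$, the final pair $(c(s_0),s_0)$ of Algorithm 1 is $(\varepsilon,B)$-balanced.*

*Proof.* Fix $\nu\le P$ of mass $1-a$ with $\int\|x-y_0\|\,d\nu=B$. Let $s\in[\varepsilon B,4B/\beta]$.

**Convergence of the clipping steps.** The function $H_s$ is $s$-Lipschitz and satisfies $sr-s^2/2\le H_s(r)\le sr$. Treating $\nu$ and $P-\nu$ separately gives
$$F_s(c)-F_s(y_0)\ge s\big(\beta\|c-y_0\|-2B-s/2\big).$$
Hence $F_s$ has a minimizer within distance $(2B+s/2)/\beta\le L$ of $y_0$, where $L=4B/\beta^2$.

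The iteration in line 3 is gradient descent on $F_s$ with step size 1. After $j=J/2$ steps, the suboptimality is at most $L^2/(2j)$ [3, Theorem 3.1]. Each further step decreases $F_s$ by at least $\|v\|^2/2$.

The step map $c\mapsto c+v(c,s)$ is the average of the maps $c\mapsto x+(\mathrm{id}-\mathrm{clip}_s)(c-x)$. These are 1-Lipschitz, because $\mathrm{clip}_s$ is a projection onto a convex set. Thus $\|v\|$ does not increase along the iteration. The last $j$ steps therefore give $j\|v(c(s),s)\|^2/2\le L^2/(2j)$, and so
$$\|v(c(s),s)\|\le L/j\le\varepsilon^2B\le\varepsilon\min\{s,B\}.$$

**The two ends of the search interval.** At $s=\varepsilon B$, we have $\Delta(c(s),s)\le s=\varepsilon B$.

Now let $s=4B/\beta$, $c=c(s)$ and $\ell=\|c-y_0\|$. The contribution of $P-\nu$ to $v(c,s)$ has norm at most $as$. The contribution of $\nu$ is within distance $B$ of $(1-a)\,\mathrm{clip}_s(y_0-c)$. As $\|v(c,s)\|\le B$,
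$$(1-a)\min\{\ell,s\}\le as+2B=(1-a)s-2B.$$
It follows that $\ell<s$ and $(1-a)(s-\ell)\ge2B$.

For $r\ge\ell$, we have $N_c(r)-a\le\nu\{x:\|x-y_0\|>r-\ell\}$, so $\int_\ell^\infty(N_c-a)_+\le B$. Consequently,
$$\int_0^\infty K(N_c)\le\int_0^\ell(1-N_c)+B,\qquad\int_\ell^s(1-N_c)\ge(1-a)(s-\ell)-B\ge B.$$
These two bounds give $\Delta(c,s)\ge0$.

**Bisection.** The step map is 1-Lipschitz in $c$ and in $s$, so $c(s)$ is $J$-Lipschitz. The function $K$ is 1-Lipschitz, and $\int_0^\infty|N_c-N_{c'}|\le\|c-c'\|$. Hence $s\mapsto\Delta(c(s),s)$ is $(2J+1)$-Lipschitz.

The loop keeps this function at most $\varepsilon B$ at $s_0$ and nonnegative at $s_1$. When the loop stops, the value at $s_0$ is therefore also at least $-\varepsilon B$. ∎

*Proof of Theorem 4.3.*

**The starting point.** Let $y^*$ minimize $S$, and let $B^*=S(y^*)$. Apply Markov's inequality to the measure that attains $S(y^*)$. It shows that $P$ has mass at least $(1-a)/2\ge1/4$ within distance $2B^*/(1-a)$ of $y^*$. Since $S$ is $(1-a)$-Lipschitz, all these points have $S\le3B^*$. Thus $B\le3B^*$ with probability at least $1-\xi$. We assume this from now on.

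**Approximation ratio.** Let $c$ be the output, let $Q$ be compatible with $P$, and let $y$ be a geometric median of $Q$.

If $B=0$, then $P$ has mass at least $1-a$ at $c=y_0$. Hence $p\le a$ everywhere, and (4) gives $I\ge\delta\beta\ge0$. Lemma 4.4 then gives the ratio $1/\delta$.

If $B>0$, Lemmas 4.4 to 4.6 give
$$\mathrm{opt}_1(Q)-\delta\,\mathrm{cost}_1(Q,c)\ge-2\varepsilon\gamma B-\varepsilon\gamma t.$$
By (2), $\gamma B\le3\gamma S(y)\le3\,\mathrm{opt}_1(Q)$. Moreover, $\gamma\le2$ and $t=\|y-c\|\le\mathrm{opt}_1(Q)+\mathrm{cost}_1(Q,c)$. Therefore
$$\mathrm{cost}_1(Q,c)\le\frac{1+8\varepsilon}{\delta-2\varepsilon}\,\mathrm{opt}_1(Q)\le\frac{1+\eta}\delta\,\mathrm{opt}_1(Q).$$

**Running time.** One evaluation of $S$ or $\Delta$ takes time $O(nd+n\log n)$, and one clipping step takes time $O(nd)$. Since $\delta\ge\beta/2$, we have $J=O(\beta^{-4}\eta^{-2})$. The bisection has $O(\log(2/(\beta\eta)))$ rounds.

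**The exact ratio.** For $\eta\in(0,1]$, the $(1+\eta)/\delta$-approximations for $P$ form nested, nonempty, closed sets. They are bounded, because $P$ is compatible with itself. Any point in their intersection is a $1/\delta$-approximation. ∎

### 4.3 Trimmed mean approach for squared distances

Squared distances split over coordinates, which makes this case simpler. The **coordinate-wise trimmed mean** discards, in each coordinate, the lowest mass $a$ and the highest mass $a$, and averages the rest.

**Theorem 4.7.** *For $z=2$, $a<1/2$ and $b<1$, the coordinate-wise trimmed mean $c$ is a $1/\delta$-approximation for $P$.*

*Proof.* If probability measures $U,V$ satisfy $mU\le V$ with $0<m<1$, the law of total variance gives
$$\sigma_V^2\ge m\sigma_U^2+\frac m{1-m}\|\mu_U-\mu_V\|^2.\tag{10}$$

**Foreign points.** Let $\kappa=a/\beta$. We claim that every probability measure $R$ with $(1-a)R\le P$ satisfies $\|c-\mu_R\|^2\le\kappa\sigma_R^2$. It suffices to prove this for $d=1$ and $a>0$.

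Call $R$ a *window* if it is the normalized part of $P$ between the quantile levels $\phi$ and $\phi+1-a$, for some $\phi\in[0,a]$. Every window contains the part of $P$ between the levels $a$ and $1-a$. That part has mean $c$ and relative weight $m=\beta/(1-a)$, so (10) proves the claim for windows.

The claim for $R$ is equivalent to
$$\int\big((1+\kappa)(x-y)^2-(x-c)^2\big)\,dR(x)\ge0\qquad\text{for all }y.$$
The integrand is convex in $x$, so its sublevel sets are intervals. For each $y$, the integral is therefore minimized over all admissible $R$ by a window. The claim follows.

**Missing points.** Let $Q$ be compatible with $P$ through $R$. If $b=0$, then $Q=R$, and the claim gives the ratio $1+\kappa=1/\delta$. Otherwise, the Cauchy–Schwarz inequality and (10) with $m=1-b$ give
$$\|c-\mu_Q\|^2\le\big(\sqrt\kappa\,\sigma_R+\|\mu_R-\mu_Q\|\big)^2\le\frac{\kappa+b}{1-b}\,\sigma_Q^2.$$
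Hence $\mathrm{cost}_2(Q,c)=\sigma_Q^2+\|c-\mu_Q\|^2\le\frac{1+\kappa}{1-b}\sigma_Q^2=\sigma_Q^2/\delta$. ∎

## 5 Consequences for clustering

We now set $a=b=\alpha<1/2$, so that $\delta=1-2\alpha$ and $\tau=2\alpha$.

### 5.1 Approximation guarantees

**Theorem 5.1.** *Given a predicted partition and $\alpha<1/2$, one can compute centers with the following guarantees for every reference partition with error rate $\alpha$.*

1. *For $k$-median, the labeled cost is at most $(1+\eta)/(1-2\alpha)$ times the reference cost. The algorithm succeeds with probability at least $1-\xi$ and runs in time $\tilde O(nd\,(1-2\alpha)^{-4}\eta^{-2})$.*
2. *For $k$-means, the labeled cost is at most $1/(1-2\alpha)$ times the reference cost. The algorithm is deterministic and runs in time $O(nd\log n)$.*

*The same bounds hold for the nearest-center cost. For rational $\alpha$, no algorithm achieves a ratio below $1/(1-2\alpha)$ for the labeled cost, even if $k=2$ and $d=1$.*

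*Proof.* For the upper bounds, apply Theorem 4.3 with failure probability $\xi/k$, or Theorem 4.7, to each $X_i$. Multiply by $|X_i^*|$ and sum over $i$.

For the lower bound, let $X_1$ and $X_2$ have equal size, both distributed as the measure $P$ in Theorem 4.1. Exchange an $\alpha$-fraction of $X_1$ located at $-1$ for an $\alpha$-fraction of $X_2$ located at $1$. This gives a reference partition with distributions $(Q_+,Q_-)$. The opposite exchange gives $(Q_-,Q_+)$. The input is the same in both cases, so the averaging argument of Theorem 4.1 applies. ∎

For the nearest-center cost, $\alpha$ need not be known. The smallest valid error rate satisfies $1-2\alpha\ge1/n$. We can thus try all powers of $1/(1+\eta)$ in $[1/(2n),1]$ as values of $1-2\alpha$ and keep the cheapest solution. This takes polynomial time and loses one more factor $1+\eta$.

### 5.2 Lower bounds for the nearest-center cost

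The reference partitions in the last proof are not optimal clusterings. We now require an optimal reference and measure the nearest-center cost. Call an algorithm *cluster-wise* if it obtains each center by applying one fixed deterministic map $A$ to the predicted cluster.

**Theorem 5.2.** *Let $\alpha\in(0,1/2)$ be rational, and suppose that the reference partition is an optimal clustering. On the line, every cluster-wise algorithm has nearest-center ratio at least $1/(1-2\alpha)$ for $k$-means. For $k$-median, it has ratio at least $\max\{1+2\alpha,\ 1/(1-2\alpha)-1\}$.*

*Proof.* We describe point sets by masses, which a common factor makes integral. Assume that $A$ has a finite ratio, so that it returns cost zero whenever the optimum is zero.

The case $k=1$ shows that $A$ maps a cluster located entirely at $x$ to $x$. It also maps $(1-\alpha)[x]+\alpha[x']$ to $x$ for $x'\ne x$. To see this, add the predicted cluster $(1-\alpha)[x']$. The resulting instance has error rate $\alpha$ and optimum zero, and its second center is $x'$.

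In both instances below, $X_1$ is symmetric about $0$. After reflecting the instance if necessary, we may assume $A(X_1)\le0$.

**First instance.** Let
$$X_1=\alpha[-1]+\delta[0]+\alpha[1],\qquad X_2=(1-\alpha)[-1]+\alpha[1],$$
with reference clusters $X_1^*=\delta[0]+\tau[1]$ and $X_2^*=[-1]$. Since $A(X_2)=-1$, the points at $1$ pay at least $\tau$ in total.

The only competing clustering joins $0$ with $-1$. For $k$-means, it costs $\delta/(1+\delta)$, which is at least the reference cost $\delta\tau$. So the reference is optimal, and the ratio is at least $1/\delta$.

For $k$-median with $\tau\ge\delta$, both clusterings cost $\delta$, and the ratio is at least $\tau/\delta=1/\delta-1$. This bound is trivial if $\tau<\delta$.

**Second instance.** For $k$-median, let
$$X_1=\alpha[-3]+\tfrac\delta2[-1]+\tfrac\delta2[1]+\alpha[3],\qquad X_2=(1-\alpha)[-3]+\alpha[1],$$
with $X_1^*=\frac\delta2[-1]+\frac12[1]+\alpha[3]$ and $X_2^*=[-3]$. The reference cost is $1$, attained by the centers $1$ and $-3$.

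On the line, optimal centers can be chosen among the input points. The pairs $\{-3,-1\}$ and $\{-3,3\}$ cost $1+4\alpha$ and $1+\delta$, and every pair without $-3$ costs at least $2$. So the reference is optimal.

The algorithm uses the centers $-3$ and $c=A(X_1)\le0$. Its cost is $1+2\alpha-2\alpha c$ if $c\ge-1$, and at least $1+4\alpha$ otherwise. ∎

## 6 Related work

**Learning-augmented clustering.** Ergun et al. [6] introduced the model and gave a $(1+O(\alpha))$-approximation for $k$-means. Gamlath et al. [9] studied clustering from noisy labels in a related model. Nguyen, Chaturvedi and Nguyen [15] covered all $\alpha<1/2$ for both costs. Their $k$-means algorithm selects the window of least variance in each coordinate. Theorem 4.7 uses the same windows, but returns the mean of their common part.

Huang et al. [10] and Cheng et al. [4] gave sampling-based algorithms with the $k$-median ratio listed in Section 1.1. Label predictors have also been used in general metrics [7] and for min-sum clustering [13].

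**Robustness of the geometric median.** The geometric median has breakdown point $1/2$ [14] and can be approximated in near-linear time [5]. The result closest to Theorem 4.3 is due to Barak, Gupta and Talgam-Cohen [2]. In the context of facility location, they show that the geometric median has cost ratio $1+4\alpha/(1-2\alpha)$ when an $\alpha$-fraction of the points is replaced. Lemma 4.2 shows that improving this ratio requires a different rule.

Minimizing the trimmed cost $S$ is known as the robust geometric median problem [8]. We use it only to obtain a starting point and a scale.

**Clipping and trimming.** The loss $H_s$ and the idea of estimating its scale together with the location go back to Huber [11]. The iteration in line 3 of Algorithm 1 is the centered clipping of Karimireddy, He and Jaggi [12]. Our contribution is the equation that determines the radius, and its analysis by folding.

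Allouah et al. [1] bound the error of the coordinate-wise trimmed mean by the variance of the honest inputs, summing one-dimensional bounds as we do in Theorem 4.7. They also prove the case $z=2$, $b=0$ of the lower bound in Theorem 4.1.

## 7 Conclusion

We showed that the center of a cluster with label error rate $\alpha$ can be estimated with cost ratio $1/(1-2\alpha)$, and no better, for both distances and squared distances in every dimension. For distances, the optimal rule is a Huber estimator with a balanced radius. This improves the known ratios for learning-augmented $k$-median and $k$-means.

Three questions remain open. Our lower bounds do not exclude a smaller nearest-center ratio for polynomial-time algorithms that process all clusters jointly. For cluster-wise $k$-median algorithms with an optimal reference, Theorems 5.1 and 5.2 leave a gap of order $\alpha^2$ for small $\alpha$. Finally, we do not know whether Theorem 4.3 extends to recall below $1/2$.
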